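# Viscosity Approximation for a Strongly Quasi-Nonexpansive Sequence in CAT(κ) Spaces, with Sharp Constants

Claude

*Autonomous unpublished manuscript*

We extend the strong convergence theorem of Saejung and Wongchan (2013), for strongly quasi-nonexpansive sequences with the NST-condition, from Hilbert spaces to complete CAT(κ) spaces. We also determine how large the Lipschitz constant $\theta$ of the viscosity mapping may be. In CAT(0) spaces every $\theta<1$ is allowed. In CAT(1) spaces of diameter $D$ in which all distances are less than $\pi/2$, the condition is $\theta\le\cos D$. In CAT(−1) spaces $\theta=1$ is also allowed, provided that the iterates are bounded and the viscosity mapping fixes none of the common fixed points. Examples with divergent iterates show that none of these three ranges can be enlarged in general.

## 1. Introduction

Let $(X,d)$ be a metric space and let $\operatorname{Fix}(T)$ denote the fixed point set of a mapping $T:X\to X$. We call $T$ *$\theta$-Lipschitzian* if $d(Tx,Ty)\le\theta d(x,y)$ for all $x,y\in X$. It is *nonexpansive* if $\theta=1$ and a *contraction* if $\theta<1$. It is *quasi-nonexpansive* if it has a fixed point and $d(Tx,q)\le d(x,q)$ for all $x\in X$ and $q\in\operatorname{Fix}(T)$. Throughout, $\{\alpha_n\}$ is a sequence in $(0,1)$ such that

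(C1) $\lim_{n\to\infty}\alpha_n=0$;

(C2) $\sum_{n=1}^\infty\alpha_n=\infty$.

For a nonexpansive mapping $T$ in a Hilbert space, the iteration
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n \tag{1}$$
goes back to Halpern [1] when $f$ is constant and to Moudafi [2] when $f$ is a contraction. Suzuki [3] reduced the second case to the first by an argument which needs the nonexpansiveness of $T$. Quasi-nonexpansive mappings were treated by Maingé [4].

In 2013, Saejung and Wongchan [5, Theorem 6] considered
$$x_{n+1}=\alpha_n\bigl(f(x_n)+g(T_nx_n)\bigr)+(1-\alpha_n)T_nx_n, \tag{2}$$
where $\{T_n\}$ is a strongly quasi-nonexpansive sequence with the NST-condition and common fixed point set $F$. They obtained strong convergence to the point $p=P_F(f+g)(p)$ when the Lipschitz constants of $f$ and $g$ add up to less than one. Aoyama and Kohsaka [6] proved a related theorem for a sequence of viscosity mappings which agree on $F$. Regularity conditions involving several consecutive steps have also been used in order to cover cyclic methods; see [7, Theorem 2.17] and the work of Cegielski and Zalas cited there.

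The iteration (1) also makes sense in geodesic spaces. For a nonexpansive mapping in a complete CAT(0) space, it was studied by Saejung [8] with constant $f$ and by Wangkeeree and Preechasilp [9] with a contraction $f$. Khatibzadeh and Mohebbi [10] treated strongly quasi-nonexpansive sequences in these spaces with constant $f$. In CAT(1) spaces, Kimura and Satô [11] treated a strongly quasi-nonexpansive mapping with constant $f$, under an additional restriction on the space, the initial data, or $\{\alpha_n\}$. The closest viscosity result in positive curvature that we know is due to Piątek [12]. It concerns a nonexpansive mapping and a contraction with coefficient less than $1/2$.

We study the scheme
$$x_{n+1}=\alpha_nf_n(x_n)\oplus(1-\alpha_n)T_nx_n\quad(n\ge1), \tag{3}$$
which contains (1) and (2). For a single $\theta$-Lipschitzian mapping $f_n=f$ and a strongly quasi-nonexpansive sequence with the NST-condition, we prove convergence in the following ranges.

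| Complete space | Range | Further assumptions |
|---|---|---|
| CAT(1), diameter $D$ | $\theta\le\cos D$ | all distances are less than $\pi/2$ |
| CAT(0) | $\theta<1$ | none |
| CAT(−1) | $\theta\le1$ | $\{x_n\}$ is bounded and $f$ has no fixed point in $F$ |

Each range is best possible, and the third statement is false in Hilbert spaces (Section 5). The second statement contains the theorem of [5].

The proof in [5] passes to a weak limit in the variational inequality at $p$. The corresponding step fails in CAT(0) spaces (Example 20). We therefore show first that $\{x_n\}$ is relatively compact, by examining indices at which its measure of noncompactness is almost attained. We then show that its set of cluster points has diameter zero. The existence of $p$ comes out of this argument.

## 2. Preliminaries

Our reference for CAT(κ) spaces is [13]. After rescaling the metric we may assume that $\kappa\in\{1,0,-1\}$. We use the following notation.

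| $\kappa$ | $R_\kappa$ | $\operatorname{sn}t$ | $\operatorname{cs}t$ | $\phi(t)$ |
|---|---|---|---|---|
| $1$ | $\pi/2$ | $\sin t$ | $\cos t$ | $1-\cos t$ |
| $0$ | $\infty$ | $t$ | $1$ | $t^2/2$ |
| $-1$ | $\infty$ | $\sinh t$ | $\cosh t$ | $\cosh t-1$ |

From now on, $X$ is a complete CAT(κ) space which is *admissible*, that is, $d(x,y)<R_\kappa$ for all $x,y\in X$. This is no restriction when $\kappa\le0$. Geodesics in $X$ are unique and depend continuously on their endpoints, and balls of radius less than $R_\kappa$ are convex. Every CAT(−1) space is CAT(0). We write $tu\oplus(1-t)y$ for the point of the segment $[y,u]$ at distance $t\,d(y,u)$ from $y$.

For $x,a,b\in X$, put
$$\langle a,b\rangle_x:=\phi(d(x,a))+\operatorname{cs}(d(x,a))\,\phi(d(x,b))-\phi(d(a,b)). \tag{4}$$
Explicitly,
$$\langle a,b\rangle_x=\begin{cases}\cos d(a,b)-\cos d(x,a)\cos d(x,b),&\kappa=1,\\[2pt] \tfrac12\bigl(d(x,a)^2+d(x,b)^2-d(a,b)^2\bigr),&\kappa=0,\\[2pt] \cosh d(x,a)\cosh d(x,b)-\cosh d(a,b),&\kappa=-1.\end{cases}$$
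This expression is symmetric in $a,b$ and uniformly continuous on bounded sets. By the law of cosines it equals $\operatorname{sn}d(x,a)\operatorname{sn}d(x,b)\cos\gamma$, where $\gamma$ is the comparison angle at $x$. Hence, for $\ell=d(y,u)>0$, $r=d(y,c)$, and $t\in[0,1]$, the CAT(κ) inequality reads
$$\phi\bigl(d(tu\oplus(1-t)y,c)\bigr)\le\phi(r)+\operatorname{cs}(r)\,\phi(t\ell)-\frac{\operatorname{sn}(t\ell)}{\operatorname{sn}\ell}\,\langle u,c\rangle_y. \tag{5}$$

We also use the standard midpoint inequalities. If $m$ is the midpoint of $[a,b]$ and $d(x,a),d(x,b)\le R<R_\kappa$, then
$$\begin{aligned}d(a,b)^2&\le4\bigl(R^2-d(x,m)^2\bigr)&&(\kappa\le0),\\ \cos\frac{d(a,b)}2\,\cos d(x,m)&\ge\cos R&&(\kappa=1).\end{aligned} \tag{6}$$

If $C\subset X$ is nonempty, closed, and convex, each $u\in X$ has a unique nearest point $P_Cu$ in $C$ (see [13, 14]).

**Lemma 1.** *A point $p\in C$ equals $P_Cu$ if and only if $\langle u,c\rangle_p\le0$ for all $c\in C$. In that case,*
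$$\phi(d(p,c))+\operatorname{cs}(d(p,c))\,\phi(d(p,u))\le\phi(d(u,c))\quad(c\in C), \tag{7}$$
*and in particular $d(p,c)\le d(u,c)$.*

*Proof.* If $\langle u,c\rangle_p>0$, then (5) shows that $tc\oplus(1-t)p$ is closer to $u$ than $p$ is, for small $t>0$. The converse and (7) follow from (4) and its symmetry. □

Given $q\in X$, we call $\{z_n\}$ *$q$-bounded* if $\limsup_nd(z_n,q)<R_\kappa$. For $\kappa\le0$ this is ordinary boundedness. The sequence *Δ-converges* to $w$ if, for every subsequence $\{z_{n_i}\}$, the point $w$ is the unique minimizer of $a\mapsto\limsup_id(z_{n_i},a)$ on $X$. For bounded sequences in a Hilbert space this is weak convergence.

**Lemma 2** (see [14, 15]). *A sequence which is $q$-bounded for some $q\in X$ has a Δ-convergent subsequence.*

**Lemma 3.**

(i) *Let $\{y_i\},\{u_i\},\{c_i\}$ be bounded and let $t_i\in(0,1)$ tend to $0$. If*
$$\liminf_{i\to\infty}\frac{d(t_iu_i\oplus(1-t_i)y_i,c_i)-d(y_i,c_i)}{t_i}\ge0,$$
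*then $\limsup_i\langle u_i,c_i\rangle_{y_i}\le0$.*

(ii) *If $\{z_i\}$ Δ-converges to $z$ and $d(z_i,z)\to r<R_\kappa$, then $\limsup_i\langle v,z_i\rangle_z\le0$ for every $v\in X$.*

*Proof.* (i) Suppose that $\langle u_i,c_i\rangle_{y_i}\ge\varepsilon>0$ along a subsequence. Along it $d(y_i,u_i)$ stays away from zero, so we may assume that $d(y_i,u_i)\to\ell>0$. By (5),
$$\limsup_{i\to\infty}\frac{\phi(d(t_iu_i\oplus(1-t_i)y_i,c_i))-\phi(d(y_i,c_i))}{t_i}\le-\frac{\varepsilon\ell}{\operatorname{sn}\ell}<0.$$
This contradicts the hypothesis, since $\phi$ is increasing and Lipschitzian on the range of distances involved.

(ii) Suppose that $\langle v,z_i\rangle_z\ge\varepsilon>0$ along a subsequence. Then $\ell=d(z,v)>0$. Along this subsequence, (5) gives
$$\limsup_i\phi\bigl(d(tv\oplus(1-t)z,z_i)\bigr)\le\phi(r)+\operatorname{cs}(r)\phi(t\ell)-\varepsilon\frac{\operatorname{sn}(t\ell)}{\operatorname{sn}\ell}.$$
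The right side is less than $\phi(r)$ for small $t>0$, contrary to the minimizing property of $z$. □

The three ranges of $\theta$ come from the next lemma. Its second part is the known Cauchy–Schwarz inequality of CAT(0) spaces (see [16]).

**Lemma 4.** *Let $y,z,u,v\in X$ with $r:=d(y,z)>0$. Put $s=d(u,v)$, $A=\langle u,z\rangle_y$, and $B=\langle v,y\rangle_z$.*

(i) *If $\kappa=1$ and $S=\cos d(u,z)+\cos d(v,y)$, then*
$$A+B\ge2\sin\frac r2\,\Bigl(S\sin\frac r2-s\cos r\Bigr).$$

(ii) *If $\kappa=0$, then $A+B\ge r(r-s)$.*

(iii) *If $\kappa=-1$, then*
$$s\ge\operatorname{arsinh}\bigl(\cosh d(z,v)\sinh r-B\coth r\bigr)-\operatorname{arsinh}\frac A{\sinh r}.$$

*Proof.* By the four-point condition [13, Proposition II.1.11], the model plane of curvature $\kappa$ contains points $\bar y,\bar u,\bar v,\bar z$ such that the four sides $yu,uv,vz,zy$ keep their lengths and the diagonals $uz,vy$ do not become shorter. For $\kappa=1$ this requires a perimeter less than $2\pi$, which admissibility guarantees. The corresponding quantities in the model plane satisfy $\bar A\le A$ and $\bar B\le B$.

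(i) Regard the four model points as unit vectors of $\mathbb R^3$. Then
$$\cos d(y,u)+\cos d(z,v)-S\le(\bar u-\bar v)\cdot(\bar y-\bar z)\le2s\sin\frac r2.$$
Insert this in $A+B=S-\cos r\,(\cos d(y,u)+\cos d(z,v))$, using $\cos r>0$.

(ii) We have $\bar A+\bar B=r^2-(\bar u-\bar v)\cdot(\bar y-\bar z)\ge r^2-rs$.

(iii) Let $\psi$ be the signed distance from the line through $\bar y$ perpendicular to $[\bar y,\bar z]$, taken positive at $\bar z$. This function is 1-Lipschitzian. The sine rule for right triangles gives $\sinh\psi(a)=\langle a,\bar z\rangle_{\bar y}/\sinh r$. Since $\cosh d(\bar v,\bar y)=\cosh d(z,v)\cosh r-\bar B$, we obtain
$$\sinh\psi(\bar v)=\cosh d(z,v)\sinh r-\bar B\coth r,\qquad\sinh\psi(\bar u)=\frac{\bar A}{\sinh r}.$$
Now use $s\ge\psi(\bar v)-\psi(\bar u)$, $\bar A\le A$, and $\bar B\le B$. □

## 3. Main Results

Let $T_n:X\to X$ and $F:=\bigcap_{n=1}^\infty\operatorname{Fix}(T_n)$. As in [5, 10, 11], we call $\{T_n\}$ a *strongly quasi-nonexpansive sequence* if

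(T1) $F\ne\emptyset$ and $d(T_nx,q)\le d(x,q)$ for all $x\in X$, $q\in F$, and $n\ge1$;

(T2) $d(z_n,T_nz_n)\to0$ whenever $q\in F$, $\{z_n\}$ is $q$-bounded, and $d(z_n,q)-d(T_nz_n,q)\to0$.

By (T1) and the uniqueness of geodesics, $F$ is closed and convex.

In the next two definitions, $\{z_n\}$ ranges over the sequences which are $q$-bounded for some $q\in F$. The *NST-condition* requires that, if $d(z_n,T_nz_n)\to0$, then every Δ-limit of a subsequence of $\{z_n\}$ belongs to $F$. We need only the following *window condition*, modeled on the one in [7].

(W) If a subsequence $\{z_{k_i}\}$ Δ-converges to $w$ and, for every fixed $l\ge0$,
$$d(z_{k_i-l},z_{k_i})\to0\quad\text{and}\quad d(z_{k_i-l},T_{k_i-l}z_{k_i-l})\to0,$$
then $w\in F$.

**Remark 5.**

(1) Condition (T2) and the NST-condition may be applied along any subsequence of indices: put $z_n=q$ at the other indices. In particular, the NST-condition implies (W).

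(2) Let $U_1,\dots,U_N$ have a common fixed point, and suppose that each of them, as a constant sequence, satisfies (T1), (T2), and the NST-condition. Choose $T_n$ from these mappings so that each occurs in every block of $L$ consecutive indices, for some fixed $L$. Then (T1) and (T2) hold for $\{T_n\}$. So does (W), because for each $j$ there is $l<L$ such that $T_{k_i-l}=U_j$ for infinitely many $i$.

Our main result is the following. The form of hypothesis (8) is taken from [6].

**Theorem 6.** *Let $X$ be an admissible complete CAT(κ) space and let $\{T_n:X\to X\}$ be a strongly quasi-nonexpansive sequence satisfying the NST-condition, or merely (W). Let $f_n:X\to X$, $h:F\to X$, and $\theta\ge0$ satisfy*
$$d(f_n(x),h(z))\le\theta\,d(x,z)\quad(x\in X,\ z\in F,\ n\ge1). \tag{8}$$
*Let $x_1\in X$ and define $\{x_n\}$ by (3), where $\{\alpha_n\}\subset(0,1)$ satisfies (C1) and (C2). Assume one of the following:*

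(a) *$\kappa=1$ and $\theta\le\cos D$, where $D\in[0,\pi/2]$ is an upper bound for all the distances $d(f_n(x),y)$ with $x,y\in X$ and $n\ge 1$ (for example, $D=\operatorname{diam}X$);*

(b) *$\kappa=0$ and $\theta<1$;*

(c) *$\kappa=-1$, $\theta\le1$, $h(z)\ne z$ for all $z\in F$, and $\{x_n\}$ is bounded.*

*Then exactly one $p\in F$ satisfies $p=P_Fh(p)$, and $d(x_n,p)\to0$.*

Note that (8) forces $f_n=h$ on $F$. It holds, in particular, when every $f_n$ is the same $\theta$-Lipschitzian mapping. We divide the proof into six lemmas. Fix $q\in F$ and write
$$y_n=T_nx_n,\qquad u_n=f_n(x_n),\qquad\sigma(m,n)=\sum_{k=m}^{n-1}\alpha_k.$$

**Lemma 7.** *The sequence $\{x_n\}$ is $q$-bounded, and $\{y_n\}$ and $\{u_n\}$ are bounded. There is $M>0$ such that $d(x_{n+1},y_n)\le M\alpha_n$ and*
$$d(x_n,c)\le d(x_m,c)+M\sigma(m,n)\quad(c\in F,\ m\le n). \tag{9}$$

*Proof.* In case (a), either $\theta>0$ and $D<\pi/2$, or $\theta=0$ and $u_n=h(q)$ for all $n$. Thus $x_1$ and all $u_n$ lie in a closed ball about $q$ of radius less than $\pi/2$. This ball is convex and invariant under each $T_n$, so it contains every $x_n$.

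In case (b), convexity of the metric gives
$$d(x_{n+1},q)\le\bigl(1-(1-\theta)\alpha_n\bigr)d(x_n,q)+\alpha_nd(h(q),q).$$
Hence $d(x_n,q)\le\max\{d(x_1,q),d(h(q),q)/(1-\theta)\}$. In case (c), boundedness is assumed.

By (T1) and (8), $\{y_n\}$ and $\{u_n\}$ are bounded. Take $M>\sup_nd(u_n,y_n)$. Then $d(x_{n+1},y_n)\le M\alpha_n$, and (9) follows from (T1). □

**Lemma 8.** *Let $z\in F$, $a_i\in X$, and $b_i\in\bigcup_nf_n(X)$. Suppose that $d(a_i,z)\to r<R_\kappa$ and*
$$\limsup_id(b_i,h(z))\le\theta r,\quad\limsup_i\langle b_i,z\rangle_{a_i}\le0,\quad\limsup_i\langle h(z),a_i\rangle_z\le0.$$
*Then $r=0$.*

*Proof.* Suppose that $r>0$, and apply Lemma 4 with $(y,u,v)=(a_i,b_i,h(z))$.

In case (a), we may assume that $\cos d(b_i,z)+\cos d(h(z),a_i)$ converges to some $S$. Then $S\ge2\cos D\ge2\theta$, and Lemma 4(i) yields
$$S\sin\frac r2\le\theta r\cos r.$$
If $\theta>0$, this is impossible because $r\cos r<\sin r<2\sin(r/2)$. If $\theta=0$, then $b_i\to h(z)$, so $S\ge\cos d(h(z),z)>0$, and the inequality is again impossible.

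In case (b), we get $0\ge(1-\theta)r^2$, which is false. In case (c), we get
$$r\ge\theta r\ge\operatorname{arsinh}\bigl(\cosh d(z,h(z))\sinh r\bigr)>r,$$
because $h(z)\ne z$. □

Let $Y$ be the closed convex hull of $\{q,x_1,x_2,\dots\}$. It is separable, being the closure of the countable set obtained by repeatedly adding midpoints. Thus $C:=F\cap Y$ is nonempty, closed, convex, and separable. Define
$$\rho:=\inf\Bigl\{\limsup_{n\to\infty}d(x_n,K):K\subset C\text{ is finite and nonempty}\Bigr\}. \tag{10}$$
This is a version of the Hausdorff measure of noncompactness. Lemma 7 gives $\rho<R_\kappa$.

Like Maingé [4], we look for indices at which a distance almost fails to decrease. We find them by averaging. If $m<n$ and $d(x_n,c)-d(x_m,c)\ge-\eta\,\sigma(m,n)$, then
$$d(x_{k+1},c)-d(x_k,c)\ge-\eta\alpha_k\quad\text{for some }k\text{ with }m\le k<n. \tag{11}$$

For fixed $i\ge1$ and large $n$, let $m_i(n)$ be the largest $m<n$ with $\sigma(m,n)\ge1/i$. By (C1) and (C2), as $n\to\infty$,
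$$m_i(n)\to\infty,\qquad\sigma(m_i(n),n)\to\frac1i,\qquad\sigma(m_i(n)-i,m_i(n))\to0. \tag{12}$$

**Lemma 9.** *There exist indices $k_1<k_2<\cdots$ and points $c_i\in C$ converging to a point $z\in C$ such that*

(i) *$d(x_{k_i-l},z)\to\rho$ for each fixed integer $l\ge-1$;*

(ii) *$\liminf_id(x_{k_i},c)\ge\rho$ for every $c\in C$;*

(iii) *$d(x_{k_i+1},c_i)-d(x_{k_i},c_i)\ge-3\alpha_{k_i}/i$ for all $i$.*

*Proof.* Choose finite sets $K_1\subset K_2\subset\cdots\subset C$, with union dense in $C$, such that
$$\limsup_nd(x_n,K_i)<\rho+i^{-2}.$$
By (10), there are $n_1<n_2<\cdots$ with $d(x_{n_j},K_j)\ge\rho-j^{-2}$. Density gives
$$\liminf_{j\to\infty}d(x_{n_j},c)\ge\rho\quad(c\in C). \tag{13}$$

Write $m_{ij}=m_i(n_j)$. Using (12) and the finiteness of $K_i$, choose inductively infinite sets $J_1\supset J_2\supset\cdots$ and points $c_i\in K_i$ such that every $j\in J_i$ satisfies $j\ge i$, $m_{ij}>i$, and
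$$d(x_{m_{ij}-i},c_i)\le\rho+i^{-2},\qquad M\sigma(m_{ij}-i,m_{ij})\le i^{-2},\qquad\sigma(m_{ij}-i,n_j)\le\frac2i. \tag{14}$$
Put $\varepsilon_i=i^{-2}+2M/i$. For $j\in J_i$ and $m_{ij}-i\le n\le n_j$, we have
$$\rho-\varepsilon_i\le d(x_n,K_i)\le d(x_n,c_i)\le\rho+\varepsilon_i. \tag{15}$$
The upper bound follows from (9) between $m_{ij}-i$ and $n$. The lower bound follows from (9) between $n$ and $n_j$, since $K_i\subset K_j$.

Let $i<i'$, with $i$ so large that $\rho+\varepsilon_i<R_\kappa$. For $j\in J_{i'}$, both $c_i$ and $c_{i'}$ are within $\rho+\varepsilon_i$ of $x_{n_j}$. Their midpoint lies in $C$ and so satisfies (13). Letting $j\to\infty$ in $J_{i'}$, we deduce from (6) that
$$\begin{aligned}d(c_i,c_{i'})^2&\le4\bigl((\rho+\varepsilon_i)^2-\rho^2\bigr)&&(\kappa\le0),\\ \cos\frac{d(c_i,c_{i'})}2&\ge\frac{\cos(\rho+\varepsilon_i)}{\cos\rho}&&(\kappa=1).\end{aligned}$$
Therefore $\{c_i\}$ is a Cauchy sequence. Let $z\in C$ be its limit.

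Put $k_0=0$. Given $k_{i-1}$, take $j\in J_i$ with $m_{ij}>k_{i-1}$. By (9) and (14), $d(x_{m_{ij}},c_i)\le\rho+2i^{-2}$, whereas $d(x_{n_j},c_i)\ge\rho-i^{-2}$. Hence
$$d(x_{n_j},c_i)-d(x_{m_{ij}},c_i)\ge-3i^{-2}\ge-\frac3i\,\sigma(m_{ij},n_j).$$
By (11), some $k_i$ with $m_{ij}\le k_i<n_j$ satisfies (iii). For $-1\le l\le i$, estimate (15) applies to $n=k_i-l$. This proves (i) and, by density, (ii). □

**Lemma 10.** *We have $d(x_{k_i},y_{k_i})\to0$, and a subsequence of $\{x_{k_i}\}$ Δ-converges to $z$.*

*Proof.* Fix $l\ge0$ and let $n=k_i-l$. Then
$$d(x_{n+1},z)-M\alpha_n\le d(y_n,z)\le d(x_n,z),$$
and both outer terms tend to $\rho<R_\kappa$ as $i\to\infty$. By (T2) at the point $z$ and Remark 5(1), $d(x_{k_i-l},y_{k_i-l})\to0$. Consequently $d(x_{k_i-l},x_{k_i-l+1})\to0$. Since this holds for every $l\ge0$, we also have $d(x_{k_i-l},x_{k_i})\to0$.

By Lemma 2, a subsequence of $\{x_{k_i}\}$ Δ-converges to some $w$, and (W) gives $w\in F$. By Lemma 1, $d(x_n,P_Yw)\le d(x_n,w)$ for all $n$. Uniqueness of the minimizer gives $w=P_Yw$, so $w\in C$. Lemma 9 now shows that
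$$\liminf_id(x_{k_i},w)\ge\rho=\lim_id(x_{k_i},z).$$
Using uniqueness once more, we get $w=z$. □

**Lemma 11.** *We have $\rho=0$.*

*Proof.* We work along the subsequence given by Lemma 10. Lemma 3(ii) and $d(x_{k_i},y_{k_i})\to0$ imply
$$\limsup_i\langle h(z),y_{k_i}\rangle_z\le0.$$
By (T1) and Lemma 9(iii),
$$d(x_{k_i+1},c_i)-d(y_{k_i},c_i)\ge-\frac3i\,\alpha_{k_i}.$$
Lemma 3(i) and $c_i\to z$ therefore imply
$$\limsup_i\langle u_{k_i},z\rangle_{y_{k_i}}\le0.$$
Finally, $d(y_{k_i},z)\to\rho$, and (8) gives $\limsup_id(u_{k_i},h(z))\le\theta\rho$. Lemma 8 applies. □

**Lemma 12.** *The sequence $\{x_n\}$ is relatively compact, and its cluster points lie in $F$. If $a$ is a cluster point and $b\in F$ satisfies $d(a,b)=\limsup_nd(x_n,b)$, then $\langle h(a),b\rangle_a\le0$.*

*Proof.* Since $\rho=0$, the sequence is totally bounded and $d(x_n,F)\to0$. This proves the first assertion.

For each $i$, use (12) to choose $n$ such that, with $m=m_i(n)$,
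$$m\ge i,\qquad d(x_n,a)\le i^{-2},\qquad d(x_m,b)\le d(a,b)+i^{-2},\qquad\sigma(m,n)\le\frac2i.$$
Then $d(x_n,b)-d(x_m,b)\ge-(2/i)\sigma(m,n)$. By (11) and (T1), some $\nu_i$ with $m\le\nu_i<n$ satisfies
$$d(x_{\nu_i+1},b)-d(y_{\nu_i},b)\ge-\frac2i\,\alpha_{\nu_i}. \tag{16}$$
Applying (9) with $c=P_Fx_{\nu_i}$, we obtain
$$d(x_{\nu_i},x_n)\le2d(x_{\nu_i},F)+\frac{2M}i.$$
Thus $x_{\nu_i}\to a$. As $a\in F$, (T1) and (8) give $y_{\nu_i}\to a$ and $u_{\nu_i}\to h(a)$. The conclusion follows from (16) and Lemma 3(i). □

*Proof of Theorem 6.* Applied to constant sequences, Lemma 8 shows that
$$a,b\in F,\quad\langle h(a),b\rangle_a\le0,\quad\langle h(b),a\rangle_b\le0\quad\Longrightarrow\quad a=b. \tag{17}$$

The set of cluster points of $\{x_n\}$ is nonempty and compact. Choose $a,b$ in this set realizing its diameter. Then
$$\limsup_nd(x_n,b)=d(a,b)=\limsup_nd(x_n,a).$$
Two applications of Lemma 12, followed by (17), give $a=b$. Hence $\{x_n\}$ converges to a point $p\in F$.

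Lemma 12 now applies with $a=p$ and every $b\in F$, so $p=P_Fh(p)$ by Lemma 1. Uniqueness follows from Lemma 1 and (17). □

## 4. Deduced Results

### 4.1. Saejung and Wongchan's Result

Case (b) contains [5, Theorem 6]. By Remark 5(2), the version below also covers cyclic and intermittent choices of the mappings.

**Corollary 13.** *Let $\{T_n\}$ be a strongly quasi-nonexpansive sequence on a Hilbert space $H$ satisfying (W). Let $f,g:H\to H$ have Lipschitz constants $\alpha,\beta$ with $\alpha+\beta<1$. Under (C1) and (C2), every sequence defined by (2) converges strongly to the unique point $p=P_F(f+g)(p)$.*

*Proof.* Put $f_n=f+g\circ T_n$ and $h=(f+g)|_F$. By (T1), condition (8) holds with $\theta=\alpha+\beta$. □

### 4.2. Kimura and Satô's Result

Taking $f_n\equiv u$, $\theta=0$, and $D=\pi/2$ in case (a) gives the following.

**Corollary 14.** *Let $X$ be an admissible complete CAT(1) space and let $\{T_n\}$ be a strongly quasi-nonexpansive sequence satisfying (W). Under (C1) and (C2), for all $u,x_1\in X$ the sequence*
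$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)T_nx_n$$
*converges to $P_Fu$.*

**Remark 15.** For a single mapping, this conclusion is obtained in [11] under one of three additional assumptions:

(i) $\operatorname{diam}X<\pi/2$;

(ii) $d(u,P_Fu)<\pi/4$ and $d(u,P_Fu)+d(x_1,P_Fu)<\pi/2$;

(iii) $\sum_n\alpha_n^2=\infty$.

Corollary 14 needs none of them.

### 4.3. Moudafi and Maingé's Problem

The equation $p=P_Ff(p)$ with a merely nonexpansive $f$ is the hierarchical fixed point problem of Moudafi and Maingé [17]. Case (c) treats it in negative curvature. If $X$ is *proper*, that is, its closed balls are compact, the assumption $h(z)\ne z$ can be dropped. The solution need not then be unique.

**Theorem 16.** *Let $X$ be a proper CAT(−1) space and let $\{T_n\}$ be a strongly quasi-nonexpansive sequence satisfying (W). Assume (8) with $\theta\le1$, together with (C1) and (C2). Then every bounded sequence defined by (3) converges to a point $p\in F$ with $p=P_Fh(p)$.*

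*Proof.* By Theorem 6(c), we may assume that $h(b)=b$ for some $b\in F$. For every such $b$, the sequence $\{d(x_n,b)\}$ is nonincreasing, by (T1), (8), and the convexity of balls.

Once $\{x_n\}$ is bounded, the proofs of Lemmas 7, 9, and 10 make no use of (a)–(c). In a proper space, a bounded Δ-convergent sequence converges in the metric, so Lemmas 9(i) and 10 give $\rho=0$. The proof of Lemma 12 therefore applies as well.

Let $a$ be a cluster point of $\{x_n\}$. Then $d(a,b)=\lim_nd(x_n,b)$, so Lemma 12 and (8) give
$$\cosh d(a,h(a))\cosh d(a,b)\le\cosh d(h(a),b)\le\cosh d(a,b).$$
Thus $h(a)=a$. It follows that $\{d(x_n,a)\}$ is nonincreasing, and hence $x_n\to a=P_Fh(a)$. □

**Corollary 17.** *Let $X$ be a bounded complete CAT(−1) space and let $f,T:X\to X$ be nonexpansive, with $\operatorname{Fix}(T)\ne\emptyset$. Suppose that $X$ is compact or that $f$ and $T$ have no common fixed point. Under (C1) and (C2), every sequence defined by*
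$$x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)\bigl(\tfrac12x_n\oplus\tfrac12Tx_n\bigr)$$
*converges to a solution of $p=P_{\operatorname{Fix}(T)}f(p)$.*

*Proof.* Put $Ux=\frac12x\oplus\frac12Tx$. Then $\operatorname{Fix}(U)=\operatorname{Fix}(T)$, and (6) gives
$$d(x,Ux)^2\le d(x,q)^2-d(Ux,q)^2\quad(q\in\operatorname{Fix}(T)).$$
So $T_n\equiv U$ satisfies (T1) and (T2). If $\{z_n\}$ Δ-converges to $w$ and $d(z_n,Uz_n)\to0$, then $\limsup_nd(z_n,Tw)\le\limsup_nd(z_n,w)$, whence $Tw=w$. This proves the NST-condition. Apply Theorem 16 or Theorem 6(c). □

## 5. A Discussion on the Constants and on the Proof

Above the bounds in (a) and (c), the iteration can diverge for every choice of step sizes, even for one metric projection in dimension three.

**Proposition 18.** *Suppose that either $\kappa=1$, $0<D\le\pi/2$, and $\theta>\cos D$, or $\kappa\in\{0,-1\}$ and $\theta>1$. Then there exist a compact convex subset $X$ of the three-dimensional model space of curvature $\kappa$, a nonempty closed convex set $F\subset X$, a $\theta$-Lipschitzian mapping $f:X\to X$, and $x_1\in X$ such that*

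(i) *$\operatorname{diam}X<D$ if $\kappa=1$;*

(ii) *$f$ has no fixed point in $F$;*

(iii) *$T_n\equiv P_F$ satisfies (T1), (T2), and the NST-condition;*

(iv) *for every $\{\alpha_n\}$ satisfying (C1) and (C2), the sequence $x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)P_Fx_n$ does not converge.*

*Proof.* We use the projective chart $x=(\zeta,\tau)\in\mathbb C\times\mathbb R$, which is the gnomonic chart for $\kappa=1$ and the Klein model for $\kappa=-1$. Its geodesics are straight segments, and its metric is
$$ds^2=\frac{|dx|^2}{1+\kappa|x|^2}-\kappa\frac{(x\cdot dx)^2}{(1+\kappa|x|^2)^2}. \tag{18}$$

Choose $\delta>0$, with $\delta<D$ if $\kappa=1$, and $\lambda\in\mathbb C$ such that
$$\operatorname{Re}\lambda>1,\qquad\operatorname{Im}\lambda>0,\qquad|\lambda|\operatorname{cs}\delta<\theta.$$
Put $b=\operatorname{sn}\delta/\operatorname{cs}\delta$, so that $(1+\kappa b^2)^{-1/2}=\operatorname{cs}\delta$. For small $\varepsilon>0$, let
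$$X=\{(\zeta,\tau):|\zeta|\le\varepsilon,\ 0\le\tau\le b\},\qquad F=\{(\zeta,0):|\zeta|\le\varepsilon\}.$$
These sets are convex, and $\operatorname{diam}X\to\delta$ as $\varepsilon\to0$. This gives (i). By (18), vertical segments meet $F$ orthogonally, so $P_F(\zeta,\tau)=(\zeta,0)$. Assertion (iii) follows from (7) and compactness.

Let $\Pi$ be the Euclidean projection of $\mathbb C$ onto the disc $|\zeta|\le\varepsilon$, and define
$$f(\zeta,\tau)=\Bigl(\Pi\Bigl(\frac{\lambda\zeta}{\sqrt{1+\kappa\tau^2}}\Bigr),\,b\Bigr).$$
Then (ii) is clear. On $X$, the metric (18) agrees up to a factor $1+O(\varepsilon)$ with
$$\frac{|d\zeta|^2}{1+\kappa\tau^2}+\frac{d\tau^2}{(1+\kappa\tau^2)^2}.$$
The differential of $(\zeta,\tau)\mapsto\lambda\zeta/\sqrt{1+\kappa\tau^2}$ is $\lambda\,d\zeta/\sqrt{1+\kappa\tau^2}+O(\varepsilon)\,d\tau$. This mapping is therefore $(|\lambda|+O(\varepsilon))$-Lipschitzian from $X$ to $\mathbb C$. The mapping $\zeta\mapsto(\zeta,b)$ is $(\operatorname{cs}\delta+O(\varepsilon))$-Lipschitzian from the disc to $X$. Hence $f$ is $\theta$-Lipschitzian for small $\varepsilon$.

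Take $x_1=(\varepsilon,0)$ and write $x_n=(\zeta_n,\tau_n)$. In the chart,
$$x_{n+1}=t_nf(x_n)+(1-t_n)(\zeta_n,0)$$
for some $t_n\in(0,1)$. The chart is bi-Lipschitzian on $X$, so $t_n/\alpha_n$ lies between two positive constants. Thus $\tau_{n+1}=t_nb\to0$ and
$$\zeta_{n+1}=(1-t_n+t_n\mu_n\lambda)\zeta_n,\qquad\mu_n=\min\Bigl\{\frac1{\sqrt{1+\kappa\tau_n^2}},\frac{\varepsilon}{|\lambda\zeta_n|}\Bigr\}.$$
Here $\zeta_n\ne0$ by induction, and $\mu_n$ also lies between two positive constants.

The arguments of the factors $1-t_n+t_n\mu_n\lambda$ are positive, tend to zero, and have infinite sum. Therefore $\zeta_n/|\zeta_n|$ does not converge, and $\{\zeta_n\}$ has no nonzero limit. If $\zeta_n\to0$, then $\mu_n\to1$. Since $\operatorname{Re}\lambda>1$, this would give $|\zeta_{n+1}|>|\zeta_n|$ for all large $n$, a contradiction. This proves (iv). □

The next example shows that $\theta=1$ cannot be allowed in (b), even under the other assumptions of (c).

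**Example 19.** Genel and Lindenstrauss [18] constructed a bounded closed convex set $K\subset\ell^2$, a nonexpansive $U:K\to K$, and $\zeta_1\in K$ whose orbit under $V=(I+U)/2$ does not converge in norm. On $X=K\times[0,1]\subset\ell^2\times\mathbb R$, put
$$T(\zeta,\tau)=(V\zeta,0),\qquad f(\zeta,\tau)=(V\zeta,1).$$
The mapping $T$ is firmly nonexpansive and has a fixed point, so $T_n\equiv T$ satisfies (T1), (T2), and the NST-condition. The mapping $f$ is nonexpansive and fixes no point of $\operatorname{Fix}(T)$. With $f_n=f$ and $x_1=(\zeta_1,0)$, the first coordinate of $x_{n+1}$ in (3) is $V^n\zeta_1$. Hence $\{x_n\}$ is bounded and does not converge.

Finally, we explain why the argument of [5, Lemma 9] does not carry over. In a Hilbert space, if $p=P_Fu$ and $\{z_n\}$ converges weakly to a point of $F$, then $\limsup_n\langle u,z_n\rangle_p\le0$. This implication fails for Δ-convergence in CAT(0) spaces. The phenomenon is related to the failure of the condition $(Q_4)$ found in [14].

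**Example 20.** Glue countably many Euclidean planes along the closed solid triangle $K$ with vertices $p=(0,0)$, $w=(1,0)$, and $u=(0,1)$. The result is a complete CAT(0) space (see [13, Chapter II.11]). For $F=[p,w]$, we have $P_Fu=p$.

Let $z_n$ be the point $(2,1)$ of the $n$th plane. If $a$ lies in a different plane, then
$$d(a,z_n)=\min_{c\in K}\bigl(|a-c|+|c-(2,1)|\bigr)\ge\sqrt2,$$
with equality exactly when $a=w$. Hence $\{z_n\}$ Δ-converges to $w\in F$. Nevertheless, $\langle u,z_n\rangle_p=1$ for every $n$.

The inequality does hold when it is based at the Δ-limit itself, by Lemma 3(ii). Lemmas 9 and 10 are what allow us to work at that point.

## References

[1] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[2] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

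[3] T. Suzuki, "Moudafi's viscosity approximations with Meir-Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.

[4] P. E. Maingé, "The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces," *Computers & Mathematics with Applications*, vol. 59, pp. 74–79, 2010.

[5] S. Saejung and K. Wongchan, "Strong convergence for a strongly quasi-nonexpansive sequence in Hilbert spaces," *Abstract and Applied Analysis*, vol. 2013, Article ID 174302, 2013.

[6] K. Aoyama and F. Kohsaka, "Viscosity approximation process for a sequence of quasinonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2014, article 17, 2014.

[7] A. Gibali, S. Reich, and R. Zalas, "Outer approximation methods for solving variational inequalities in Hilbert space," *Optimization*, vol. 66, pp. 417–437, 2017; arXiv:1702.00812.

[8] S. Saejung, "Halpern's iteration in CAT(0) spaces," *Fixed Point Theory and Applications*, vol. 2010, Article ID 471781, 2010.

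[9] R. Wangkeeree and P. Preechasilp, "Viscosity approximation methods for nonexpansive mappings in CAT(0) spaces," *Journal of Inequalities and Applications*, vol. 2013, article 93, 2013.

[10] H. Khatibzadeh and V. Mohebbi, "On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications," arXiv:1611.02979, 2016.

[11] Y. Kimura and K. Satô, "Halpern iteration for strongly quasinonexpansive mappings on a geodesic space with curvature bounded above by one," *Fixed Point Theory and Applications*, vol. 2013, article 7, 2013.

[12] B. Piątek, "Viscosity iteration in CAT(κ) spaces," *Numerical Functional Analysis and Optimization*, vol. 34, pp. 1245–1264, 2013.

[13] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, Berlin, Germany, 1999.

[14] R. Espínola and A. Fernández-León, "CAT(k)-spaces, weak convergence and fixed points," *Journal of Mathematical Analysis and Applications*, vol. 353, pp. 410–427, 2009.

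[15] W. A. Kirk and B. Panyanak, "A concept of convergence in geodesic spaces," *Nonlinear Analysis*, vol. 68, pp. 3689–3696, 2008.

[16] I. D. Berg and I. G. Nikolaev, "Quasilinearization and curvature of Aleksandrov spaces," *Geometriae Dedicata*, vol. 133, pp. 195–218, 2008.

[17] A. Moudafi and P. E. Maingé, "Towards viscosity approximations of hierarchical fixed-point problems," *Fixed Point Theory and Applications*, vol. 2006, Article ID 95453, 2006.

[18] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.
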